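\documentclass[12pt,a4paper]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{geometry}

\def\RR{{\mathbb{R}}}
\def\QQ{{\mathbb{Q}}}
\def\KK{{\mathbb{K}}}
\def\bX{{\mathbf{X}}}
\def\bY{{\mathbf{Y}}}
\def\bZ{{\mathbf{Z}}}
\def\bW{{\mathbf{W}}}
\def\cO{{\mathcal{O}}}
\numberwithin{equation}{section}
\DeclareMathOperator{\gr}{gr}
\DeclareMathOperator{\Det}{Det}
\DeclareMathOperator{\Hom}{Hom}
\newcommand{\ncrank}{\mathop{\rm nc\mbox{-}rank}}

\newtheorem{Thm}{Theorem}[section]
\newtheorem{Prop}[Thm]{Proposition}
\newtheorem{Lem}[Thm]{Lemma}
\theoremstyle{definition}
\newtheorem{Rem}[Thm]{Remark}

\title{Amalgamating valued skew fields\\ via long-step descent on buildings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study valuations on Cohn's coproduct of skew fields $D_1,\ldots,D_k$ over a common skew subfield $E$.
We show that valuations of the $D_i$ with values in one ordered group, commutative or not, extend to the coproduct whenever they agree on $E$ and $E$ is spherically complete.
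It follows that skew fields with real valuations have the amalgamation property, and that any two ordered skew fields lie in a common ordered skew field.
On the free skew field we obtain a Gauss valuation without enlarging the value group, which settles a question of Hamada and Hirai.
We also compute the value of the Dieudonn\'e determinant of a linear symbolic matrix over any valued field, deterministically and with a number of operations polynomial in the dimensions alone.
The proofs combine a submodular function on the lattice of subspaces with a long-step descent on the building of norms.
\end{abstract}

\section{Introduction}
This article is about valuations on freely constructed skew fields.
The first example is the {\em free skew field} $\KK(\langle x_1,\ldots,x_m\rangle)$ over a field $\KK$.
It entered combinatorial optimization through linear symbolic matrices
\begin{equation}\label{eqn:A}
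A = A_1x_1 + A_2x_2 + \cdots + A_mx_m \qquad (A_a \in \KK^{n\times n}),
\end{equation}
whose rank over the free skew field is the {\em nc-rank}.
Polynomial time algorithms for the nc-rank were found by Garg, Gurvits, Oliveira, and Wigderson~\cite{GGOW} and by Ivanyos, Qiao, and Subrahmanyam~\cite{IQS}.
Hamada and Hirai~\cite{HH} gave a third one, by convex optimization on a CAT(0) space.
To use it over $\QQ$, they took the $p$-adic valuation, which we write multiplicatively as $|\cdot|$, and solved the following problem from~\cite{Hirai} on a Euclidean building:
\begin{eqnarray*}
{\rm MVMP}: \quad {\rm Max.} && |\det P|\,|\det Q| \\
{\rm s.t.} && |(PA_aQ)_{ij}| \leq 1 \quad \mbox{for all $a,i,j$}, \\
&& P,Q \in GL_n(\KK).
\end{eqnarray*}
They expected the optimal value to be $|\Det A|^{-1}$, where $\Det$ is the Dieudonn\'e determinant.
This calls for an extension of the valuation to the free skew field that takes no new values.
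An extension exists by a theorem of Cohn~\cite{Cohn89}, but its discreteness was left open in \cite[Remark 4.6]{HH}.

The free skew field is an instance of the basic construction of skew field theory.
\begin{Thm}[\cite{Cohn71,CohnBook}]\label{thm:Cohn}
Skew fields $D_1,\ldots,D_k$ with a common skew subfield $E$ have embeddings into one skew field that agree on $E$.
Among the skew fields generated by such embeddings there is a universal one, the {\em field coproduct} of $D_1,\ldots,D_k$ over $E$.
\end{Thm}
Indeed, $\KK(\langle x_1,\ldots,x_m\rangle)$ is the field coproduct of $\KK(x_1),\ldots,\KK(x_m)$ over $\KK$.
So the question behind that of Hamada and Hirai is whether Theorem~\ref{thm:Cohn} holds for valued skew fields.
In the commutative theory, such questions are answered by Chevalley's extension theorem.
That theorem fails for skew fields: the $3$-adic valuation of $\QQ$ does not extend even to the rational quaternions.

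The main result of this paper is the valued version of Theorem~\ref{thm:Cohn}.
A valued skew field is {\em spherically complete} if every chain of balls has a common point.
Examples are trivially valued skew fields and complete discretely valued ones.
We write $\gr D$ for the graded skew field of leading terms of $D$; see Section~\ref{subsec:norm}.
\begin{Thm}\label{thm:main}
Let $\Gamma$ be an ordered group, not necessarily commutative.
Let $D_1,\ldots,D_k$ be skew fields with valuations into $\Gamma$ that agree on a common skew subfield $E$, and suppose that $E$ is spherically complete.
Then the field coproduct $U$ has a valuation into $\Gamma$ that extends all of them and has the following properties.
\begin{itemize}
\item[{\rm (1)}] $\gr U$ is generated by $\gr D_1,\ldots,\gr D_k$ as a graded skew field.
In particular, the value group of $U$ is generated by those of the $D_i$.
\item[{\rm (2)}] If each $D_i$ has the same value group as $E$, then the residue skew field of $U$ is the field coproduct of the residue skew fields of the $D_i$ over that of $E$.
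\end{itemize}
\end{Thm}
Nothing is assumed about the $D_i$, and $E$ need not be central or commutative.
The valuation is canonical; see Proposition~\ref{prop:graded}.
For {\em real} valuations, that is, $\Gamma=\RR_{>0}$, we deduce amalgamation over an arbitrary $E$.
\begin{Thm}\label{thm:amalgam}
Let $D_1,\ldots,D_k$ be skew fields with real valuations that agree on a common skew subfield $E$.
Then they have value-preserving embeddings, agreeing on $E$, into one skew field with a real valuation.
\end{Thm}
Noncommutative value groups arise from ordered skew fields.
Here we obtain the counterpart for skew fields of Vinogradov's theorem~\cite{Vinogradov} on free products of ordered groups.
\begin{Thm}\label{thm:order}
Let $D_1,\ldots,D_k$ be ordered skew fields containing $\RR$.
Then their field coproduct over $\RR$ has an ordering that extends the given ones.
Consequently, any two ordered skew fields have order-preserving embeddings into one ordered skew field.
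\end{Thm}
Finally we return to the free skew field.
An {\em operation} on a valued field means an arithmetic operation or a test of $|a|\leq|b|$.
\begin{Thm}\label{thm:free}
Let $\KK$ be a commutative field with an arbitrary valuation and residue field $\kappa$.
\begin{itemize}
\item[{\rm (1)}] The Gauss valuation of $\KK\langle x_1,\ldots,x_m\rangle$ extends to $\KK(\langle x_1,\ldots,x_m\rangle)$ with the same value group as $\KK$ and with residue skew field $\kappa(\langle x_1,\ldots,x_m\rangle)$.
\item[{\rm (2)}] If $\ncrank A=n$, then MVMP has an optimal solution, and its value is $|\Det A|^{-1}$.
A deterministic algorithm finds an optimal solution, or certifies $\ncrank A<n$, by a number of operations polynomial in $n$ and $m$.
\end{itemize}
\end{Thm}
This answers the question in \cite[Remark 4.6]{HH}.

The closest earlier works on valuations are those of Cohn and Mahdavi-Hezavehi~\cite{CM80} and Cohn~\cite{Cohn89}.
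Their extension criteria go through commutators and determinants, and so concern commutative value groups.
The embedding method of Cohn and Lichtman~\cite{Lichtman} requires an Ore condition on the graded ring, which coproducts rarely satisfy.
Lewin~\cite{Lewin} realized the free skew field by Mal'cev--Neumann series over an ordered free group.
This gives the case of Theorem~\ref{thm:main} where $D_i=\KK(x_i)$ has the $x_i$-adic valuation and the values $|x_i|$ generate $\Gamma$ freely.
It also orders the free skew field over an ordered field; see also~\cite{Revesz}.
We are not aware of earlier proofs of Theorems~\ref{thm:main}--\ref{thm:order}.
On the algorithmic side, the number of iterations in \cite{HH,Hirai,Oki} grows with the degrees or bit-lengths of the entries.
Bounds in $n,m$ alone were obtained in \cite{HI,HIOS} for $\KK=\kappa(t)$ when each $A_a$ is a power of $t$ times a matrix over $\kappa$.

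Our results have two limits.
Theorem~\ref{thm:free}~(2) counts operations, and makes no claim on bit-length.
Also, the hypothesis on $E$ cannot simply be deleted from Theorem~\ref{thm:main} (Remark~\ref{rem:sharp}), and we do not know whether Theorem~\ref{thm:amalgam} holds for every $\Gamma$.

\paragraph{Outline.}
For a finite-dimensional right $E$-subspace $X$ of $U$, consider the submodular function
\begin{equation}\label{eqn:chi}
\chi(X) := \sum_{i=1}^k \dim_{D_i} XD_i - (k-1)\dim_E X.
\end{equation}
The field coproduct is characterized by the Hall-type inequality $\chi(X)\geq 1$ for $X\neq 0$, and it is the directed union of the subspaces with $\chi(X)=1$.
On each such subspace we look for a norm whose leading terms satisfy the same inequality.
Such a norm turns out to be unique up to a scalar.
The norms therefore patch together, and the resulting function on $U$ is multiplicative because $\chi$ is invariant under left multiplication.

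The existence of the norm is a problem of the same kind as MVMP.
The algorithm {\bf Val-Det} of \cite{HH,Hirai} finds a subspace that violates the inequality over the residue field, lifts it, and rescales it by a uniformizer.
This is also Langton's procedure for semistable reduction~\cite{Langton}.
(We recall that Haiden, Katzarkov, Kontsevich, and Pandit have announced a related existence theorem for quiver representations over spherically complete commutative fields with real valuations.)
In our setting there is no uniformizer, and no determinant to measure progress.
The main technical point is that a {\em best} lift exists.
If we move along it as far as possible, a pair of integers improves, and the descent ends after a number of steps bounded by the dimensions.

\paragraph{Organization.}
Section~\ref{sec:pre} collects facts on norms, representations, and field coproducts.
Section~\ref{sec:algorithm} gives the long-step descent.
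Section~\ref{sec:coproduct} proves Theorems~\ref{thm:main}--\ref{thm:order}, and Section~\ref{sec:free} proves Theorem~\ref{thm:free}.

\section{Preliminaries}\label{sec:pre}
We write $[k]=\{1,\ldots,k\}$. All vector spaces are right vector spaces.

\subsection{Valuations and norms}\label{subsec:norm}
An {\em ordered group} is a group $\Gamma$ with a total order invariant under left and right multiplication.
We adjoin a least element $0$.
A {\em valuation} on a skew field $D$ is a map $|\cdot|:D\to\Gamma\cup\{0\}$, not necessarily onto, that vanishes only at $0$ and satisfies
\[
|ab|=|a||b|,\qquad |a+b|\leq\max(|a|,|b|).
\]
A {\em ball} is a set $\{a : |a-c|\leq r\}$ with $r\in\Gamma\cup\{0\}$.
Allowing radii outside $|D|$ does not affect spherical completeness, since a ball with radius in $|D|$ lies between any two distinct nested balls.

A {\em norm} on a $D$-space $X$ is a map $\|\cdot\|:X\to\Gamma\cup\{0\}$ that vanishes only at $0$ and satisfies $\|xa\|=\|x\||a|$ and $\|x+y\|\leq\max(\|x\|,\|y\|)$.
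For $\gamma\in\Gamma$, the left multiple $\gamma\|\cdot\|$ is again a norm.
Put
\[
\gr X:=\bigoplus_{\gamma\in\Gamma}\ \{x:\|x\|\leq\gamma\}\,/\,\{x:\|x\|<\gamma\}.
\]
The {\em leading term} $\bar x$ of $x\neq0$ is its class in degree $\|x\|$.
The ring $\gr D$ is a {\em graded skew field}, that is, its nonzero homogeneous elements are invertible.
Its part of degree $1$ is the {\em residue skew field} $\bar D$.
The space $\gr X$ is a graded $\gr D$-space.
Graded spaces have homogeneous bases, graded complements, and an additive dimension, with the usual proofs.

Nonzero vectors $x_j$ are {\em orthogonal} if $\|\sum_j x_ja_j\|=\max_j\|x_j\||a_j|$ for all $a_j\in D$.
Equivalently, their leading terms are independent over $\gr D$.
Thus $\dim\gr X\leq\dim X$.
A norm on a finite-dimensional space is {\em split} if there is an orthogonal basis, or equivalently if $\dim \gr X=\dim X$.
In this case every homogeneous basis of $\gr X$ lifts to an orthogonal basis.
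For a discrete valuation onto $\Gamma$, the split norms on $D^n$ are the vertices of the Euclidean building of $GL_n(D)$.

Let $X$ have a split norm over $D$, let $Y$ be a normed space over a valued extension of $D$, and let $t:X\to Y$ be $D$-linear.
Define
\[
\|t\|:=\max_{x\neq0}\|tx\|\|x\|^{-1}.
\]
The maximum is attained on any orthogonal basis, and $\|st\|\leq\|s\|\|t\|$.
If $\|t\|\leq\gamma\in\Gamma$, then $t$ induces a linear map $\gr_\gamma t:\gr X\to\gr Y$ of {\em degree} $\gamma$, which sends degree $\delta$ to degree $\gamma\delta$.
This map is zero if and only if $\|t\|<\gamma$.
It is injective if and only if $\|tx\|=\gamma\|x\|$ for all $x$.
Every linear map of degree $\gamma$ arises in this way, as one sees by lifting it on an orthogonal basis.
We abbreviate $\gr_1t$ to $\gr t$.

\begin{Lem}\label{lem:sph}
Let $X,Y$ be finite-dimensional normed spaces over a spherically complete skew field $E$.
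Then their norms are split, and $\Hom_E(X,Y)$ is spherically complete.
\end{Lem}
\begin{proof}
In an orthogonal basis, a ball is a product of balls of $E$.
So a subspace $V\subseteq X$ with an orthogonal basis is spherically complete.
For $x\notin V$, the nonempty sets $\{y\in V:\|x-y\|\leq r\}$ form a chain of balls in $V$.
A common point $y$ is nearest to $x$, and hence $x-y$ can be added to an orthogonal basis of $V$.
By induction, $X$ is split, and so is $Y$.
If $t$ has matrix $(t_{lj})$ in orthogonal bases $(x_j)$ and $(y_l)$, then $\|t\|=\max\|y_l\||t_{lj}|\|x_j\|^{-1}$.
So a ball of $\Hom_E(X,Y)$ is also a product of balls of $E$.
\end{proof}

\subsection{Representations}
Let $D_1,\ldots,D_k$ be skew fields containing $D_0:=E$.
Fix a finite set of {\em arrows} $a$, each with a head $h(a)\in[k]$.
A {\em representation} $\bX$ consists of finite-dimensional $D_i$-spaces $X_i$ $(0\leq i\leq k)$ and $E$-linear maps $f_a:X_0\to X_{h(a)}$.
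A {\em morphism} is a family of $D_i$-linear maps commuting with the $f_a$.
Subrepresentations, quotients, kernels, and images are taken componentwise.
A {\em graded representation} is defined in the same way over graded skew fields, with each $f_a$ of degree $1$.
Its subrepresentations are understood to be graded.
The components of a graded morphism have a common degree, which may be any element of $\Gamma$.

Fix positive integers $w_0,\ldots,w_k$, and put
\[
\theta(\bX):=\sum_{i=1}^k w_i\dim X_i-w_0\dim X_0.
\]
The {\em deficiency} of $\bX$ is the maximum of $-\theta$ over its subrepresentations.
We call $\bX$ {\em semistable} if the deficiency is $0$; compare~\cite{King}.
Since $\theta$ is a modular function on the lattice of subrepresentations, its minimizers are closed under intersection.
Hence there is a {\em smallest minimizer}, which is $0$ exactly when $\bX$ is semistable.

\begin{Lem}\label{lem:min}
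Let $\bY$ be the smallest minimizer in a (graded) representation $\bX$.
\begin{itemize}
\item[{\rm (1)}] For $i\in[k]$, the space $Y_i$ is spanned by the $f_a(Y_0)$ with $h(a)=i$.
\item[{\rm (2)}] Every subrepresentation of $\bX/\bY$ has $\theta\geq0$.
\item[{\rm (3)}] There is no nonzero morphism $\bY\to\bX/\bY$, of any degree.
\end{itemize}
\end{Lem}
\begin{proof}
(1) follows from $w_i>0$, and (2) from the additivity of $\theta$.
A proper subrepresentation of $\bY$ is not a minimizer, so every nonzero quotient of $\bY$ has $\theta<0$.
With (2), this gives (3).
\end{proof}

\subsection{Field coproducts}
Let $R$ be the coproduct of $D_1,\ldots,D_k$ over $E$ in the category of rings.
It is a free ideal ring, and the field coproduct $U$ is its universal skew field of fractions.
We use Theorem~\ref{thm:Cohn} in the following precise form.
\begin{Prop}[{\cite[Chapters 4 and 5]{CohnBook}}]\label{prop:Cohn}
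\begin{itemize}
\item[{\rm (1)}] $D_i\subseteq R\subseteq U$, and the $D_i$ generate $U$ as a skew field.
\item[{\rm (2)}] A matrix over $R$ of rank $r$ over $U$ is a product $BC$ of matrices over $R$, where $B$ has $r$ columns.
\item[{\rm (3)}] If the image of a homomorphism $R\to U'$ generates the skew field $U'$, then the homomorphism extends to a surjection $U_0\to U'$ from a local ring $U_0$ with $R\subseteq U_0\subseteq U$.
\end{itemize}
\end{Prop}

\section{Algorithm}\label{sec:algorithm}
In this section the $D_i$ have valuations into $\Gamma$ that agree on $E$.

\subsection{Long-step descent}
A {\em feasible norm} on a representation $\bX$ is a family of split norms on the $X_i$ such that $\|f_a\|\leq1$ for all $a$.
One is obtained from arbitrary split norms by multiplying the norm of $X_0$ by a large enough $\gamma$.
A feasible norm defines the graded representation $\gr\bX=(\gr X_i,\gr f_a)$.
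We call the norm {\em optimal} if $\gr\bX$ is semistable.

Let $\bar\bY$ be the smallest minimizer in $\gr\bX$.
A {\em lift} of $\bar\bY$ is a family of subspaces $Y_i\subseteq X_i$, where $Y_i$ is spanned by vectors whose leading terms form a basis of $\bar Y_i$.
Complete these vectors to an orthogonal basis, and let $Z_i$ be the span of the added vectors.
With respect to $X_i=Y_i\oplus Z_i$, write
\begin{equation}\label{eqn:block}
f_a=\begin{pmatrix}p_a&q_a\\ c_a&d_a\end{pmatrix},\qquad c_a:Y_0\to Z_{h(a)}.
\end{equation}
All four blocks have norm at most $1$.
The {\em error} of the lift is $\varepsilon:=\max_a\|c_a\|$.
It does not depend on the $Z_i$, since $\|c_ay\|$ is the distance from $f_ay$ to $Y_{h(a)}$.
Since $\bar\bY$ is a subrepresentation, we have $\varepsilon<1$ and
\[
\bar\bY=(\gr Y_i,\gr p_a),\qquad \gr\bX/\bar\bY=(\gr Z_i,\gr d_a).
\]
A lift of minimum error is called a {\em best lift}.

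\begin{description}
\item[Algorithm: Long-Step]
\item[0:] Choose a feasible norm on $\bX$.
\item[1:] Find the smallest minimizer $\bar\bY$ in $\gr\bX$. If $\bar\bY=0$, stop; the norm is optimal.
\item[2:] Choose a best lift of $\bar\bY$, with error $\varepsilon$.
If $\varepsilon=0$, stop; the lift is a subrepresentation of $\bX$ with $\theta<0$.
\item[3:] Replace the norm of each $X_i$ by
\[
\|y+z\|':=\max(\|y\|,\varepsilon^{-1}\|z\|)\qquad(y\in Y_i,\ z\in Z_i),
\]
and go to step 1.
\end{description}

The new norm is feasible.
Indeed, $p_a$ and $d_a$ still have norm at most $1$, and
\begin{equation}\label{eqn:new}
\|c_a\|'=\varepsilon^{-1}\|c_a\|\leq1,\qquad \|q_a\|'\leq\varepsilon<1.
\end{equation}

\begin{Prop}\label{prop:best}
If $E$ is spherically complete, then a best lift exists.
\end{Prop}
\begin{Prop}\label{prop:progress}
Step 3 either decreases the deficiency of $\gr\bX$, or keeps it and increases $\dim\bar Y_0$.
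\end{Prop}
We postpone the proofs to Section~\ref{subsec:proofs}.
By Proposition~\ref{prop:progress}, step 3 is executed at most $w_0(\dim X_0)^2$ times.
For a semistable $\bX$ the algorithm cannot stop in step 2.
Thus we have:
\begin{Thm}\label{thm:optimal}
If $E$ is spherically complete, then every semistable representation has an optimal norm.
\end{Thm}

\subsection{Proofs of Propositions~\ref{prop:best} and \ref{prop:progress}}\label{subsec:proofs}
Fix one lift $(Y_i)$ with the decomposition (\ref{eqn:block}).
If $(Y_i')$ is another lift, then each nonzero $y+z\in Y_i'$ has its leading term in $\gr Y_i$, and so $\|z\|<\|y\|$.
Hence $Y_i'$ is the graph of a $D_i$-linear map $t_i:Y_i\to Z_i$ with $\|t_i\|<1$.
Conversely, the graphs of such maps form a lift, for which the same $Z_i$ can be used.
So lifts correspond to families $t=(t_0,\ldots,t_k)$ with $\|t\|:=\max_i\|t_i\|<1$.
Decomposing $f_a(y+t_0y)$, we see that the error of $t$ is $\|c(t)\|:=\max_a\|c_a(t)\|$, where
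\begin{equation}\label{eqn:c}
c_a(t):=c_a+d_at_0-t_{h(a)}(p_a+q_at_0).
\end{equation}

\begin{Lem}\label{lem:isometry}
For any two lifts $t,t'$, we have $\|c(t)-c(t')\|=\|t-t'\|$.
\end{Lem}
\begin{proof}
Let $s:=t-t'\neq0$ and $\gamma:=\|s\|$. With $i=h(a)$, we have
\[
c_a(t)-c_a(t')=(d_as_0-s_ip_a)-(s_iq_at_0+t'_iq_as_0).
\]
The first bracket has norm at most $\gamma$, and the second has norm less than $\gamma$.
If the first had norm less than $\gamma$ for all $a$, then $(\gr_\gamma s_i)$ would be a nonzero morphism $\bar\bY\to\gr\bX/\bar\bY$.
This contradicts Lemma~\ref{lem:min}~(3).
\end{proof}

\paragraph{Proof of Proposition~\ref{prop:best}.}
To each lift $t$, attach the ball in $\Hom_E(Y_0,Z_0)$ with center $t_0$ and radius $\|c(t)\|$.
If $\|c(t')\|\leq\|c(t)\|$, then $\|t_0-t_0'\|\leq\|c(t)\|$ by Lemma~\ref{lem:isometry}.
So these balls form a chain.
By Lemma~\ref{lem:sph} they have a common point $t_0^*$, and $\|t_0^*\|<1$.

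We define the other components without any completeness of the $D_i$.
Let $i\in[k]$.
By Lemma~\ref{lem:min}~(1), we can choose pairs $(a,y)$ with $h(a)=i$ and $0\neq y\in Y_0$ such that the elements $(\gr p_a)\bar y$ form a basis of $\bar Y_i$.
These elements are the leading terms of the vectors $u_{a,y}:=(p_a+q_at_0^*)y$.
Hence the $u_{a,y}$ form an orthogonal basis of $Y_i$, and $\|u_{a,y}\|=\|y\|$.
Define $t_i^*$ by
\[
t_i^*u_{a,y}:=(c_a+d_at_0^*)y.
\]
Then $\|t_i^*\|<1$, and $t^*$ is a lift.

Let $t$ be any lift, and let $r:=\|c(t)\|$.
The lift $t':=(t_0^*,t_1,\ldots,t_k)$ satisfies $\|t'-t\|\leq r$.
So $\|c(t')\|\leq r$ by Lemma~\ref{lem:isometry}.
For each chosen pair, (\ref{eqn:c}) gives $(t_i^*-t_i)u_{a,y}=c_a(t')y$.
Hence $\|t^*-t'\|\leq r$.
By Lemma~\ref{lem:isometry} again, $\|c(t^*)\|\leq r$.
Thus $t^*$ is a best lift. \qed

\paragraph{Proof of Proposition~\ref{prop:progress}.}
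Let $(Y_i)$ be the best lift used in step 3, and write $\gr'$ for leading terms in the new norm.
By (\ref{eqn:new}), $\gr'q_a=0$.
Hence $\bar\bZ:=(\gr'Z_i)$ is a subrepresentation of $\gr'\bX$ with quotient $\bar\bY$.
Up to a shift of degrees, $\bar\bZ$ is $\gr\bX/\bar\bY$.

Let $\bW$ be the smallest minimizer in $\gr'\bX$, and let $\bW'$ be its image in $\bar\bY$.
By Lemma~\ref{lem:min}~(2),
\[
\theta(\bW)=\theta(\bW\cap\bar\bZ)+\theta(\bW')\geq0+\theta(\bar\bY).
\]
So the deficiency does not increase.
Suppose that it is unchanged.
Then $\theta(\bW\cap\bar\bZ)=0$, and $\bW'=\bar\bY$ because $\bar\bY$ is the smallest minimizer.
In particular, $\dim W_0\geq\dim\bar Y_0$.

Assume that equality holds.
Then $W_0\cap\bar Z_0=0$.
Since the $w_i$ are positive, $\theta(\bW\cap\bar\bZ)=0$ forces $\bW\cap\bar\bZ=0$.
Thus each $W_i$ is the graph of a map $\bar Y_i\to\bar Z_i$ of degree $1$.
Write this map as $\gr't_i$, where $t_i:Y_i\to Z_i$ satisfies $\|t_i\|'\leq1$, that is, $\|t_i\|\leq\varepsilon$.
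Since $\bW$ is a subrepresentation, $\gr'(c_a+d_at_0-t_{h(a)}p_a)=0$.
In the old norm this reads
\[
\|c_a+d_at_0-t_{h(a)}p_a\|<\varepsilon.
\]
Also $\|t_{h(a)}q_at_0\|\leq\varepsilon^2<\varepsilon$.
By (\ref{eqn:c}), $t$ is a lift of error less than $\varepsilon$, a contradiction. \qed

\section{Valuations on the field coproduct}\label{sec:coproduct}
In this section there is one arrow $f_i:X_0\to X_i$ for each $i\in[k]$.

\subsection{A Hall-type characterization of the coproduct}
For a (graded) representation, put $\chi(\bX):=\sum_{i=1}^k\dim X_i-(k-1)\dim X_0$.
We call $\bX$ {\em expansive} if all nonzero subrepresentations have $\chi\geq1$, and {\em tight} if in addition $\chi(\bX)=1$.

\begin{Lem}\label{lem:Schur}
A nonzero morphism from a tight (graded) representation to an expansive one is injective.
\end{Lem}
\begin{proof}
The values of $\chi$ at the kernel and at the image add up to $1$.
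So the kernel and the image cannot both be nonzero.
\end{proof}

Let $\Omega$ be a skew field containing the $D_i$, compatibly on $E$.
A finite-dimensional $E$-subspace $X\subseteq\Omega$ defines the representation $\bX=(X,XD_1,\ldots,XD_k)$, whose maps are the inclusions.
Then $\chi(\bX)$ is the number $\chi(X)$ in (\ref{eqn:chi}).
We call $\Omega$ {\em expansive} if $\chi(X)\geq1$ for all $X\neq0$.
In this case every $\bX$ is expansive, and we call $X$ {\em tight} if $\bX$ is.
For graded skew fields the same terms are used with graded subspaces.

\begin{Prop}\label{prop:Hall}
\begin{itemize}
\item[{\rm (1)}] The field coproduct $U$ is expansive.
\item[{\rm (2)}] If two tight subspaces of $U$ have nonzero intersection, then their sum is tight.
Every finite subset of $U$ lies in a tight subspace.
\item[{\rm (3)}] An expansive skew field $U'$ generated by the $D_i$ is isomorphic to $U$ over the $D_i$.
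\end{itemize}
\end{Prop}
The use of derivations in (1) is a standard device for universal constructions; see \cite{BD,Schofield}.
\begin{proof}
(1). Let the row $x=(x_1,\ldots,x_n)$ be an $E$-basis of $X\neq0$.
Let the columns of $P_i$ be a basis of $\{c\in D_i^n: xc=0\}$.
The matrix $P:=(P_1\ \cdots\ P_k)$ has $n-\chi(X)$ columns.
Its rank over $U$ is less than $n$, since $xP=0$.
So it suffices to show that its columns are independent over $U$.

Suppose that $Pb=\sum_iP_ib_i=0$.
Fix $i$, and consider the $U$-bimodule $M:=U\otimes_EU$.
There is a derivation $\delta:R\to M$ such that $\delta(d)=d\otimes1-1\otimes d$ on $D_i$ and $\delta=0$ on the other $D_j$.
Indeed, these rules give homomorphisms $d\mapsto(d,\delta(d))$ into the square-zero extension $U\oplus M$ that agree on $E$.

Factor $P=BC$ as in Proposition~\ref{prop:Cohn}~(2).
Over $U$, the matrix $B$ has a left inverse and $C$ has a right inverse.
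So $Cb=0$ and $xB=0$, and
\[
x\,\delta(P)\,b=x\,\delta(B)\,Cb+xB\,\delta(C)\,b=0.
\]
On the other hand, $xP_i=0$ gives $x\,\delta(P)\,b=-\sum_jx_j\otimes(P_ib_i)_j$.
Since the $x_j$ are independent over $E$, we get $P_ib_i=0$.
As $P_i$ has a left inverse over $D_i$, we have $b_i=0$.

(2). For tight $X,X'$ with $X\cap X'\neq0$, we have
\[
\chi(X+X')=\chi(\bX)+\chi(\bX')-\chi(\bX\cap\bX')\leq1.
\]
So $X+X'$ is tight.
Also $uX$ is tight for $u\neq0$, since left multiplication by $u$ is an isomorphism of representations.

Let $F$ be the set of $u\in U$ such that $1$ and $u$ lie in a common tight subspace.
For $d\in D_i$, the subspace $X=E+dE$ has $\dim XD_i=1$ and $\dim XD_j\leq\dim X$, and so it is tight.
Hence $D_i\subseteq F$.
Let $X\ni1,u$ and $X'\ni1,u'$ be tight, with $u\neq0$.
Then $X+X'$, $X+uX'$, and $u^{-1}X$ are tight.
They show that $u-u'$, $uu'$, and $u^{-1}$ belong to $F$.
Thus $F=U$.
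For a finite subset, take a sum of tight subspaces containing $1$.

(3). Take $U_0\to U'$ from Proposition~\ref{prop:Cohn}~(3).
It suffices to show that $U_0=U$, and by (2) it suffices that $U_0$ contains every tight $X\ni1$.
Take $x$ and $P$ as in (1), with $x_1=1$.
Deleting the first row $\pi$ of $P$ leaves a square matrix $P'$ of size $n-1$.

Suppose that $P'$ is singular over $U'$.
Then $yP=0$ for a nonzero row $y$ over $U'$ with $y_1=0$.
Since $P_i$ spans the $D_i$-relations among the $x_j$, the rule $x_j\mapsto y_j$ defines a morphism from $\bX$ to the representation of $\sum_jy_jE\subseteq U'$.
It is nonzero and kills $x_1$, contrary to Lemma~\ref{lem:Schur}.
So $P'$ is invertible over $U'$, and hence over the local ring $U_0$.
Then $(x_2,\ldots,x_n)=-\pi P'^{-1}$ has its entries in $U_0$.
\end{proof}

\subsection{Construction of the valuation}
Assume the hypotheses of Theorem~\ref{thm:main}.
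Let $X\subseteq U$ be tight, with $n:=\dim X$.
For $\bX$ we use the weight
\[
\theta(\bY):=n\chi(\bY)-\dim Y_0.
\]
A nonzero $\bY$ with $\dim Y_0\leq n$ has $\theta(\bY)\geq0$ if and only if $\chi(\bY)\geq1$.
Hence $\bX$ is semistable, and a feasible norm on $\bX$ is optimal if and only if $\gr\bX$ is tight.
By Theorem~\ref{thm:optimal}, an optimal norm exists.
We denote its component on $X_i$ by $\|\cdot\|_i$.

\begin{Lem}\label{lem:patch}
Let $X\subseteq X'$ be tight subspaces, with optimal norms $\|\cdot\|$ and $\|\cdot\|'$.
\begin{itemize}
\item[{\rm (1)}] $\|x\|_i=\|x\|_0$ for all $x\in X$ and $i\in[k]$.
\item[{\rm (2)}] There is $\gamma\in\Gamma$ such that $\|x\|'_i=\gamma\|x\|_i$ for all $x\in X_i$ and $0\leq i\leq k$.
\end{itemize}
\end{Lem}
\begin{proof}
(1). Let $N$ be the kernel of $\gr f_i$.
In the subrepresentation generated by $N$, the $i$-th space is zero and the others have dimension at most $\dim N$.
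So it has $\chi\leq0$, which implies $N=0$.

(2). Let $\iota_i:X_i\to X_i'$ be the inclusions, and let $\gamma:=\max_i\|\iota_i\|$.
Then $(\gr_\gamma\iota_i)$ is a nonzero morphism $\gr\bX\to\gr\bX'$.
It is injective by Lemma~\ref{lem:Schur}.
\end{proof}

For $x,y\in U$ with $x\neq0$, choose a tight subspace containing $x,y$ and an optimal norm on it, and put
\[
\rho(x,y):=\|x\|_0^{-1}\|y\|_0.
\]
Two such subspaces lie in their sum, which is tight.
So $\rho$ is independent of the choices, by Lemma~\ref{lem:patch}~(2).
Define
\begin{equation}\label{eqn:val}
|u|:=\rho(1,u)\qquad(u\in U).
\end{equation}

\begin{Prop}\label{prop:valuation}
The map {\rm (\ref{eqn:val})} is a valuation on $U$ extending those of the $D_i$.
\end{Prop}
\begin{proof}
Work in a tight subspace containing all the elements concerned.
Then we see that $|\cdot|$ vanishes only at $0$, that it satisfies the ultrametric inequality, and that $\rho(x,y)\rho(y,z)=\rho(x,z)$ for $x,y\neq0$.
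Left multiplication by $u\neq0$ carries a tight subspace with an optimal norm to another one.
Hence $\rho(ux,uy)=\rho(x,y)$, and
\[
|uu'|=\rho(1,u)\rho(u,uu')=|u||u'|.
\]
For $d\in D_i$, Lemma~\ref{lem:patch}~(1) gives $\rho(1,d)=\|1\|_i^{-1}\|1\cdot d\|_i$, which is the given value of $d$.
\end{proof}

\begin{Prop}\label{prop:graded}
For the valuation {\rm (\ref{eqn:val})}, $\gr U$ is expansive and is generated by the $\gr D_i$.
No other extension $U\to\Gamma\cup\{0\}$ of the given valuations has an expansive graded skew field.
\end{Prop}
\begin{proof}
Let $X\ni1$ be tight, and scale its optimal norm so that $\|1\|_0=1$.
Each $z\in X_i$ lies in a tight $X'\supseteq X$, and Lemma~\ref{lem:patch} then gives $\|z\|_i=|z|$.
So $\gr X\subseteq\gr X_i\subseteq\gr U$.
Every finite-dimensional graded $\gr E$-subspace $V$ of $\gr U$ lies in such a $\gr X$.
The representation of $V$ is then a subrepresentation of the tight representation $\gr\bX$.
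Thus $\gr U$ is expansive.

Let $\Delta\subseteq\gr U$ be the graded skew subfield generated by the $\gr D_i$.
Choose a right $\Delta$-linear projection $\varphi:\gr U\to\Delta$ of degree $1$.
Applied to each component, it is a morphism from $\gr\bX$ onto an expansive representation.
Since $\varphi(1)=1$, Lemma~\ref{lem:Schur} shows that $\varphi$ is injective on $\gr X$.
These subspaces exhaust $\gr U$.
So $\varphi$ is injective, and $\Delta=\gr U$.

Now take any extension with an expansive graded skew field, and restrict it to the spaces $X_i$.
By Lemma~\ref{lem:sph}, $\dim\gr X=\dim X$.
For $i\in[k]$, we have
\[
\dim\,(\gr X)(\gr D_i)\leq\dim\gr X_i\leq\dim X_i.
\]
Since $\chi(\gr X)\geq1=\chi(X)$, these are equalities.
So the restrictions are split and form an optimal norm with $\|1\|_0=1$.
Hence the extension agrees with (\ref{eqn:val}) on $X$.
\end{proof}

\paragraph{Proof of Theorem~\ref{thm:main}.}
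By Propositions~\ref{prop:valuation} and \ref{prop:graded}, only (2) remains.
Elements of degree $1$ in $\gr U$ are independent over $\gr D_i$ if and only if they are independent over $\bar D_i$, for $0\leq i\leq k$.
Hence $\bar U$ is expansive with respect to the $\bar D_i$ over $\bar E$.
Let $F\subseteq\bar U$ be the skew subfield generated by the $\bar D_i$.
It is stable under conjugation by the nonzero homogeneous elements of $\gr E$.
So $F\cdot\gr E$ is a graded skew subfield of $\gr U$, with part $F$ in degree $1$.
Under the hypothesis of (2), it contains $\gr D_i=\bar D_i\cdot\gr E$ for every $i$.
Therefore it equals $\gr U$, and $F=\bar U$.
Now apply Proposition~\ref{prop:Hall}~(3) to $\bar U$. \qed

\begin{Rem}[The hypothesis on $E$]\label{rem:sharp}
Let $E=\QQ$, and let $D_1,D_2$ be copies of $\QQ(\sqrt{-1})\subseteq\QQ_5$ with the $5$-adic valuation.
Let $j_1,j_2$ be the two copies of $\sqrt{-1}$.
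They are distinct in $U$, since otherwise $\chi(E+j_1E)=0$.
But they are limits of the same rational sequence.
So no real valuation of $U$ extends those of $D_1$ and $D_2$.
\end{Rem}

\subsection{Amalgamation and orderings}
\paragraph{Proof of Theorem~\ref{thm:amalgam}.}
We use ultrapowers, as in \cite{Diarra} for commutative fields.
Fix a nonprincipal ultrafilter $\omega$ on the positive integers.
For a skew field $D$ with a real valuation, let $D^\omega$ be the ring of bounded sequences $(a_n)$ modulo those with $\lim_\omega|a_n|=0$.
This is a skew field containing $D$, with the valuation $\lim_\omega|a_n|$.
We have $E^\omega\subseteq D_i^\omega$.
By Theorem~\ref{thm:main}, it suffices to show that $E^\omega$ is spherically complete.

Since radii are real, it is enough to consider a decreasing sequence of balls, with centers $(c^j_n)_n$ and radii $r_j$.
For each $l$, the set
\[
S_l:=\{n\geq l:\ |c^l_n-c^j_n|\leq r_j+1/l\ \mbox{ for all }j\leq l\}
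\]
belongs to $\omega$, and $S_1$ contains every $n$.
Let $l(n)$ be the largest $l$ with $n\in S_l$.
Then $l(n)\to\infty$ along $\omega$.
So the sequence $(c_n^{l(n)})_n$ is bounded and defines a point of every ball. \qed

\paragraph{Proof of Theorem~\ref{thm:order}.}
Give $D_i$ its natural valuation, whose valuation ring consists of the elements lying between two integers.
Its value group $\Gamma_i$ is an ordered group.
The valuation is trivial on $\RR$, and its residue field is $\RR$.
Elements with the same leading term have the same sign.
By Vinogradov's theorem~\cite{Vinogradov}, the free product $\Gamma:=\Gamma_1*\cdots*\Gamma_k$ is an ordered group under an order extending those of the $\Gamma_i$.
Apply Theorem~\ref{thm:main} with this $\Gamma$ and $E=\RR$.

Let $G_i$ be the group of nonzero homogeneous elements of $\gr D_i$.
It contains $\RR^\times$ as a normal subgroup with quotient $\Gamma_i$.
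Let $G$ be the free product of the $G_i$ amalgamated along $\RR^\times$, so that $G/\RR^\times=\Gamma$.
The natural multiplicative map $G\to\gr U$ is injective on $\RR^\times$, and sends $g$ to an element whose degree is the class of $g$ in $\Gamma$.
So it is injective.
The sets $g\RR$ $(g\in G)$ are then the homogeneous parts of a graded skew subfield containing every $\gr D_i$.
By Theorem~\ref{thm:main}~(1), $G$ is the group of all nonzero homogeneous elements of $\gr U$.

The sign homomorphisms $G_i\to\{\pm1\}$ agree on $\RR^\times$, and so extend to $\sigma:G\to\{\pm1\}$.
Call a nonzero $u\in U$ positive if $\sigma(\bar u)=1$.
Exactly one of $u,-u$ is positive, and products of positive elements are positive.
Let $u,u'$ be positive.
If $|u|\neq|u'|$, then the leading term of $u+u'$ is $\bar u$ or $\bar u'$.
If $|u|=|u'|$, then $\bar u'=\bar ur$ with a real $r>0$, and the leading term of $u+u'$ is $\bar u(1+r)$.
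In both cases $u+u'$ is positive.
This is the required ordering.

The last assertion follows from a theorem of Neumann~\cite{Neumann}: every ordered skew field is an ordered skew subfield of one that contains $\RR$. \qed

\section{The free skew field and MVMP}\label{sec:free}
Let $\KK$ be a commutative valued field with valuation ring $\cO$ and residue field $\kappa$.
In this section $\Gamma=|\KK^\times|$, and a bar over a matrix with entries in $\cO$ denotes its residue.
The {\em Gauss valuation} of a polynomial is the largest value of its coefficients.

\paragraph{Proof of Theorem~\ref{thm:free}~(1).}
By Krull and Kaplansky~\cite{Kaplansky}, $\KK$ has a spherically complete extension $\hat\KK$ with the same value group and residue field.
With its Gauss valuation, $\hat\KK(x_a)$ has value group $\Gamma$ and residue field $\kappa(x_a)$.
By Theorem~\ref{thm:main}, $\hat\KK(\langle x_1,\ldots,x_m\rangle)$ has a valuation with value group $\Gamma$ and residue skew field $\kappa(\langle x_1,\ldots,x_m\rangle)$.
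The skew subfield generated by $\KK$ and the $x_a$ is the free skew field over $\KK$, because full matrices over a free algebra remain full when the coefficient field is extended~\cite[Section 6.4]{CohnBook}.
Its residue skew field contains $\kappa$ and all $x_a$, and so is again $\kappa(\langle x_1,\ldots,x_m\rangle)$.
A polynomial of Gauss value $1$ has a nonzero residue.
So the valuation extends the Gauss valuation. \qed

\medskip
Regard $A$ as a representation with $k=1$, $D_1=E=\KK$, and arrows $A_1,\ldots,A_m:\KK^n\to\KK^n$.
Take $\theta(\bY)=\dim Y_1-\dim Y_0$.
We use two known results, valid over every field.
\begin{Thm}\label{thm:known}
Let $A$ be a matrix of form {\rm (\ref{eqn:A})} with nc-rank $r$.
\begin{itemize}
\item[{\rm (1)}] {\rm \cite{FR}} The deficiency of $A$ is $n-r$.
\item[{\rm (2)}] {\rm \cite{IQS}} By a number of field operations polynomial in $n,m$, one can deterministically find $r$, an integer $d\geq1$ bounded by a polynomial in $n$, and $d\times d$ matrices $W_a$ such that $\sum_aA_a\otimes W_a$ has rank $dr$.
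\end{itemize}
\end{Thm}
Over a small finite field, the algorithm in (2) is run over an extension, whose elements are then replaced by their multiplication matrices.

Since $\Gamma=|\KK^\times|$, a split norm has an orthogonal basis of vectors of norm $1$.
So a feasible norm is given by a feasible solution $(P,Q)$ of MVMP.
The subrepresentations of its graded representation correspond to those of the residue matrix $\overline{PAQ}$ over $\kappa$.
Thus the norm is optimal if and only if $\ncrank\overline{PAQ}=n$.

Here a best lift exists without any completeness, and can be computed.
We obtain it by lifting the Wong sequence of \cite{IKQS} from $\kappa$ to $\cO$.
\begin{Prop}\label{prop:Wong}
Suppose that all $A_a$ have entries in $\cO$, and let $\bar\bY$ be the smallest minimizer for $\bar A$.
Then $\bar\bY$ and a best lift of it can be found by a number of operations polynomial in $n,m$.
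\end{Prop}
\begin{proof}
Apply Theorem~\ref{thm:known}~(2) to $\bar A$, computing in $\kappa$ by representatives in $\cO$.
We get a matrix $B=\sum_aA_a\otimes W_a$ over $\cO$ whose residue has rank $dr$, where $r=\ncrank\bar A$.
We view a vector of length $nd$ as a tuple of $d$ {\em components} of length $n$.
The matrix $\bar B$ maps $\bar Y_0^d$ into $\bar Y_1^d$.
The dimensions of these spaces differ by $d(n-r)=\dim\ker\bar B$.
Therefore
\begin{equation}\label{eqn:B}
\bar B(\bar Y_0^d)=\bar Y_1^d,\qquad \bar B^{-1}(\bar Y_1^d)=\bar Y_0^d.
\end{equation}
Choose a $dr\times dr$ submatrix $B[I,J]$ that is invertible over $\cO$.
Let $C$ be the $nd\times nd$ matrix with $C[J,I]=B[I,J]^{-1}$ and zeros elsewhere.

We build two lists $S_0,S_1$ of vectors in $\cO^n$, starting from empty lists.
\begin{itemize}
\item The candidates for $S_0$ are the components of the columns of $1-CB$, and the components of $Cz$, where $z$ has one component in $S_1$ and the others zero.
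\item The candidates for $S_1$ are the vectors $A_ay$ with $y\in S_0$.
\end{itemize}
As long as some candidate has its residue outside the span of the residues of its list, we add it to that list.
This ends after at most $2n$ additions.

\medskip
\noindent{\bf Claim.}
Let $\mathfrak a$ be a proper ideal of $\cO$.
Let $M_0,M_1$ be free direct summands of $(\cO/\mathfrak a)^n$ with residues $\bar Y_0,\bar Y_1$, such that $A_aM_0\subseteq M_1$ for all $a$.
Then $S_i\subseteq M_i$ modulo $\mathfrak a$.

\medskip
To see this, work over the local ring $\cO/\mathfrak a$.
By (\ref{eqn:B}), the map $B:M_0^d\to M_1^d$ has a surjective residue, and the induced map on the quotients has an injective residue.
Hence $B(M_0^d)=M_1^d$ and $B^{-1}(M_1^d)=M_0^d$.
The image of $B$ is generated by $d\dim\bar Y_1+d(n-\dim\bar Y_0)=dr$ elements.
So all minors of size $dr+1$ vanish, and hence so does the Schur complement of $B[I,J]$.
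This means $BCB=B$.
Thus the columns of $1-CB$ lie in $\ker B\subseteq M_0^d$.
A vector $z\in M_1^d$ lies in the image of $B$, so $BCz=z$ and $Cz\in M_0^d$.
The claim follows by induction on the additions.

Let $V_i$ be the span of the residues of the final $S_i$.
By the claim for the maximal ideal, $(V_0,V_1)$ is a subrepresentation of $\bar\bY$.
By construction, $V_0^d$ contains $\bar C(V_1^d)$ and the image of $1-\bar C\bar B$, which contains $\ker\bar B$.
So $\bar B$ maps $V_0^d$ onto $V_1^d$ with a kernel of dimension $d(n-r)$.
Hence $(V_0,V_1)$ is a minimizer, and equals $\bar\bY$.
In particular, the $\KK$-spans of $S_0,S_1$ form a lift.

Let $(Y_0',Y_1')$ be any lift, with error $\varepsilon'$.
Apply the claim to $\mathfrak a=\{c\in\cO:|c|\leq\varepsilon'\}$ and to the images $M_i$ of $Y_i'\cap\cO^n$.
By Nakayama's lemma, $S_i$ is a basis of $M_i$.
So $A_aS_0$ lies in the $\cO$-span of $S_1$ modulo $\mathfrak a$.
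That is, our lift has error at most $\varepsilon'$.
\end{proof}

\paragraph{Proof of Theorem~\ref{thm:free}~(2).}
We may assume $A\neq0$.
Run {\bf Long-Step}, keeping the norm as a pair $(P,Q)$.
In step 0, divide $A$ by an entry of the $A_a$ of largest value.
Steps 1 and 2 are done by applying Proposition~\ref{prop:Wong} to $PAQ$.
In step 3, complete $S_0,S_1$ to bases of $\cO^n$, and multiply the added vectors by an entry of the blocks $c_a$ of largest value.
Proposition~\ref{prop:progress} uses no completeness, and so step 3 is executed at most $n^2$ times.

If the algorithm stops in step 2, then it has found a subrepresentation with $\theta<0$.
This certifies $\ncrank A<n$ by Theorem~\ref{thm:known}~(1).
Otherwise it ends with $\ncrank\overline{PAQ}=n$.

Since $\Gamma$ is commutative, the valuation of part (1) is well defined on Dieudonn\'e determinants.
Let $T$ be a square matrix over the valuation ring of the free skew field.
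Gaussian elimination with pivots of largest value shows that $|\Det T|\leq1$, with equality exactly when the residue of $T$ is invertible.
By part (1), the residue skew field is the free skew field over $\kappa$.
Hence every feasible $(P,Q)$ satisfies
\[
|\det P|\,|\det Q|\,|\Det A|\leq1,
\]
with equality exactly when $\ncrank\overline{PAQ}=n$.
So the final pair is optimal, and its value is $|\Det A|^{-1}$. \qed

\end{document}
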